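# Statistical Properties of Weak Optimal Transport and Convex Order Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex order compares distributions by their spread. Its violation is measured by the weak, or barycentric, transport distance $D_p$. For $p>1$, existing guarantees for estimating $D_p$ and for testing the order rest on the Wasserstein convergence of empirical measures. They give the rate $n^{-1/d}$ in high dimension, and it was not known whether this is optimal. This paper determines the minimax rate of both problems up to logarithmic factors. For arbitrary distributions on the unit ball of $\mathbb R^d$ and every $p\ge1$, it is $n^{-1/\max\{2,\,p,\,d/2\}}$. First, we show that empirical measures converge in $D_p$ at this rate, which for $p\ge 2$ is the square of the Wasserstein rate. For $p=2$ and $d\ge5$, the number of samples that suffices for testing falls from $\varepsilon^{-d}$ to $\varepsilon^{-d/2}$. Second, we prove that every test then needs order $\varepsilon^{-d/2}/\log(1/\varepsilon)$ samples. Finally, we show that for $d\ge5$ the empirical Wasserstein projection in the convex order is minimax optimal up to a constant.

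**Key words:** Convex Order; Weak Optimal Transport; Distribution Testing; Minimax Rates; Wasserstein Projection

## 1. Introduction

Many learning problems ask whether one distribution is a more dispersed version of another. We say that $\mu$ precedes $\nu$ in the *convex order*, written $\mu\preceq\nu$, if every convex function has at least as large a mean under $\nu$ as under $\mu$. One calibrated forecaster is at least as useful as another in every decision problem exactly when their forecast distributions are ordered in this way (Blackwell 1953). The order also decides whether two distributions admit a martingale coupling (Strassen 1965).

The standard measure of its violation is the weak transport distance $D_p(\mu,\nu)$ of Gozlan et al. (2017). It equals the $p$-Wasserstein distance from $\mu$ to the set of distributions that precede $\nu$. It serves as a test statistic (Kim et al. 2024), as a tool for restoring the order between two samples (Alfonsi et al. 2020), and as a loss for barycenters and generative models (Cazelles et al. 2021, Korotin et al. 2023). Most of these uses take $p=2$.

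In practice $D_p$ is computed from samples, and its error is bounded by the Wasserstein distances between the samples and their populations. For $p=2$ and $d\geq5$, this detects a violation of size $\varepsilon$ with order $\varepsilon^{-d}$ samples. To our knowledge, no better guarantee and no matching lower bound were available, so the sample complexity of testing the convex order was open.

We determine this sample complexity up to logarithmic factors. The plug-in statistic is quadratically more accurate than the existing bound indicates, and no other procedure improves on its exponent. Our results need no density, smoothness or connectedness assumptions.

Section 2 reviews earlier work, and Section 3 states the problem. Sections 4 and 5 give the upper and lower bounds. Section 6 applies them to Wasserstein projections, and Section 7 lists the remaining gaps. The proofs are in the appendix.

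### 1.1 Our Methods and Contributions

We first show that weak transport is equivalent to a one-sided negative Sobolev norm. For $p>1$, $q=p/(p-1)$ and $\rho=(\mu+\nu)/2$,

$$
D_p(\mu,\nu)\asymp\sup\Big\{\underbrace{\textstyle\int g\,d(\mu-\nu)}_{\text{Violation of the order}}:\ g\text{ convex},\ \underbrace{\textstyle\int|\nabla g|^q\,d\rho\le1}_{\text{Slope budget}}\Big\}.
$$

The constants depend only on $p$, and the distributions may be singular.

The functions in this supremum have no common Lipschitz constant. We split each one into differences of its Lipschitz envelopes at dyadic slopes. The slope budget forces the steep layers to vanish on most of the sample. Each layer is a difference of convex Lipschitz functions, so its sup-norm entropy is small, whichever points it is supported on. Summing over layers gives, up to logarithms in the boundary cases,

$$
\mathbb E\big|D_p(\mu_n,\nu_n)-D_p(\mu,\nu)\big|\ \lesssim\ \underbrace{n^{-2/d}}_{\text{Convex entropy}}+\underbrace{n^{-1/2}}_{\text{Parametric error}}+\underbrace{n^{-1/p}}_{\text{Unseen atom}}.
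$$

We then show that each term is necessary even for testing, the first up to a logarithm. The construction uses many small cells and a convex function that detects violations in any chosen set of cells while ignoring the rest. Table 1 summarizes the quadratic case.

**Table 1.** Rates for estimating $D_2$ and for testing the convex order.

| Dimension | Previous upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| $d\le3$ | $n^{-1/4}$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}$ |
| $d=4$ | $n^{-1/4}(\log n)^{1/2}$ | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/2}$ |
| $d\ge5$ | $n^{-1/d}$ | $n^{-2/d}$ | $(n\log n)^{-2/d}$ |

## 2. Related Work

Three lines of work bear on our results: inference for the convex order, empirical optimal transport, and lower bounds by moment matching.

### 2.1 Statistical Guarantees for the Convex Order

Alfonsi et al. (2020) and Gozlan and Juillet (2020) study Wasserstein projections in the convex order. Wiesel and Zhang (2023) characterize the order through transport costs. The closest work to ours is Kim et al. (2024), who propose the test statistic $D_2(\mu_n,\nu_n)$. They prove that it is Lipschitz in the Wasserstein distance and calibrate the test by empirical Wasserstein rates. We analyze the same statistic at a much smaller threshold.

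For $p=1$, the distance is a supremum over convex 1-Lipschitz functions. The upper rate $n^{-2/d}$ then follows from the entropy bound of Bronshtein (1976), and Domingo-Enrich et al. (2023) give this rate for such criteria. Our upper bound is new for $p>1$. It does not follow from the case $p=1$, because $D_p$ can be as large as $D_1^{1/p}$.

### 2.2 Empirical Optimal Transport

Chizat et al. (2020) and Manole and Niles-Weed (2024) use convexity of dual potentials to estimate the squared distance $W_2^2$ at rate $n^{-2/d}$. Near zero, this gives only $n^{-1/d}$ for the distance itself; Kato and Wang (2026) study estimation under vanishing separation. Applied to $D_2^2$, that argument also gives $n^{-1/d}$ under the null hypothesis. Our rate holds for the unsquared distance.

Two of our tools have close precedents. Peyre (2018) bounds $W_2$ by a weighted negative Sobolev norm, and Proposition 2 is a two-sided analogue for convex test functions. Lee and Raginsky (2018) and Li et al. (2026) avoid Wasserstein concentration in robust learning by controlling Lipschitz envelopes in sup norm over a bounded range of slopes. Here the slopes are unbounded, and the gain comes from the sparsity of the differences between successive envelopes.

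### 2.3 Lower Bounds by Moment Matching

Our lower bound uses the moment-matching method developed for support size estimation (Valiant and Valiant 2011, Wu and Yang 2019). Niles-Weed and Rigollet (2022) brought this method to Wasserstein distances, also with a logarithmic gap. Testing adds a constraint, since every pair drawn from the null prior must satisfy the convex order exactly.

## 3. Preliminaries

Write $\mu f=\int f\,d\mu$, and let $|\cdot|$ be the Euclidean norm. Constants $c,C>0$ depend only on $d$ and $p$, and may change between lines. Throughout, $n\ge2$.

### 3.1 Convex Order and Weak Transport

For distributions with finite $p$th moments, define

$$
D_p(\mu,\nu)=\inf_{X\sim\mu,\ Y\sim\nu}\big(\mathbb E\,|X-\mathbb E[Y\mid X]|^p\big)^{1/p},
$$

where the infimum is over couplings. This quantity is nondecreasing in $p$, and it vanishes exactly when $\mu\preceq\nu$. It is asymmetric, so we also set

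$$
\overline D_p(\mu,\nu)=\max\{D_p(\mu,\nu),D_p(\nu,\mu)\}.
$$

Let $\mathcal F$ be the class of convex Lipschitz functions on $\mathbb R^d$ that are bounded below. For convex $g$, let $|\nabla g|(x)$ be the smallest norm of a subgradient at $x$. We use four known results.

**Fact 1** (Alfonsi et al. 2020). We have $D_p(\mu,\nu)=\min_{\eta\preceq\nu}W_p(\mu,\eta)$. For $p=2$ the minimizer is unique. We denote it by $\Pi(\mu,\nu)$.

**Fact 2** (Gozlan et al. 2017). With $Qf(x)=\inf_y\{f(y)+|x-y|^p\}$,

$$
D_p(\mu,\nu)^p=\sup_{f\in\mathcal F}\{\mu(Qf)-\nu f\}.
$$

**Fact 3** (Bronshtein 1976). Consider the convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at the origin. In sup norm on the unit ball, this class has a $t$-cover of size at most $\exp(Ct^{-d/2})$.

**Fact 4.** (a) If $\mu$ is supported on the unit ball and $d\ne2p$, its empirical measure satisfies $\mathbb E\,W_p(\mu_n,\mu)\le Cn^{-1/\max\{d,2p\}}$. For $d=2p$ there is an extra factor $(\log n)^{1/p}$ (Fournier and Guillin 2015). (b) For $d\ge3$, every estimator of a distribution on $[0,1]^d$ from $n$ samples has worst-case expected $W_1$ error at least $cn^{-1/d}$ (Singh and Póczos 2018, Niles-Weed and Berthet 2022).

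We also need the following elementary properties.

**Lemma 1.** The distance $D_p$ satisfies the triangle inequality, and $D_p\le W_p$. In particular,

$$
|D_p(\mu',\nu')-D_p(\mu,\nu)|\le\overline D_p(\mu,\mu')+\overline D_p(\nu,\nu'). \tag{1}
$$

Every convex 1-Lipschitz $f$ satisfies

$$
\mu f-\nu f\le D_1(\mu,\nu)\le D_p(\mu,\nu). \tag{2}
$$

### 3.2 Data-Driven Procedures

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n$ and $\nu_n$. The *plug-in estimator* is $D_p(\mu_n,\nu_n)$. It is computed by a convex program in $n^2$ variables, which is a quadratic program when $p=2$. The *plug-in test* rejects the convex order when this estimate exceeds a threshold.

### 3.3 Goal

We work over the following class, except in Proposition 2 and Theorem 1, which are more general.

**Assumption 1 (Bounded support).** Both $\mu$ and $\nu$ are supported on the closed unit ball.

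We seek the minimax error for estimating $D_p(\mu,\nu)$, and the smallest $\varepsilon$ at which one can test

$$
H_0:\ \mu\preceq\nu\qquad\text{against}\qquad H_1(\varepsilon):\ D_p(\mu,\nu)\ge\varepsilon .
$$

## 4. Error Bounds for Empirical Weak Transport

### 4.1 Baseline: Wasserstein Stability

We first record the existing guarantee, which follows from Lemma 1.

**Proposition 1** (Baseline; Kim et al. 2024 for $p=2$).

$$
|D_p(\mu_n,\nu_n)-D_p(\mu,\nu)|\le W_p(\mu_n,\mu)+W_p(\nu_n,\nu).
$$

By Fact 4(a), this gives the rate $n^{-1/\max\{d,2p\}}$. To improve it, we bound the right side of (1) directly.

### 4.2 A Sobolev Form of Weak Transport

**Proposition 2 (Sobolev equivalence).** Let $p>1$ and $q=p/(p-1)$. Let $\mu,\nu$ have finite $p$th moments, and put $\rho=(\mu+\nu)/2$. Define

$$
S_p(\mu,\nu)=\sup\{\mu g-\nu g:\ g\in\mathcal F,\ \rho(|\nabla g|^q)\le1\}.
$$

Then, with $C_p$ depending only on $p$,

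$$
2^{-1/q}S_p(\mu,\nu)\le D_p(\mu,\nu)\le C_p\,S_p(\mu,\nu).
$$

The constraint depends only on the pooled distribution $\rho$. Exchanging observations between two samples leaves it unchanged, which permits symmetrization.

### 4.3 Bounds for Estimation and Testing

Put $s=\max\{2,d/2\}$. Let $\kappa=1$ if $d=4$ and $\kappa=0$ otherwise. Define

$$
r_n=\begin{cases}
n^{-1/s}(\log n)^{\kappa}, & p<s,\\
n^{-1/p}(\log n)^{\kappa+1/p}, & p=s,\\
n^{-1/p}, & p>s.
\end{cases}
$$

Thus $r_n=n^{-1/\max\{2,p,d/2\}}$ whenever exactly one of $2$, $p$ and $d/2$ attains the maximum.

**Theorem 1 (Empirical convergence, upper bound).** Let $1\le p\le u<\infty$, and let $\mu$ be any distribution on $\mathbb R^d$ with a finite $u$th moment. Then

$$
\big\|\overline D_p(\mu_n,\mu)\big\|_{L^u}\le C\sqrt u\;r_n\,\Big\|\max_{i\le n}|X_i|\Big\|_{L^u}.
$$

The last factor is at most 1 under Assumption 1. For a sub-Gaussian distribution and fixed $u$, it is of order $\sqrt{\log n}$.

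**Corollary 1 (Estimation and testing, upper bound).** Under Assumption 1,

$$
\mathbb E\,|D_p(\mu_n,\nu_n)-D_p(\mu,\nu)|\le Cr_n .
$$

For $\delta\in(0,1)$, the error is at most $t_\delta=Cr_n\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$. The plug-in test with threshold $t_\delta$ therefore errs with probability at most $\delta$ under $H_0$, and also under $H_1(\varepsilon)$ for every $\varepsilon>2t_\delta$.

**Remark 1 (The square of the Wasserstein rate).** For $p\ge2$, the exponent of $r_n$ is exactly twice that of the baseline. For $p=2$ and $d\ge5$, a test with constant error probability needs only $O(\varepsilon^{-d/2})$ samples.

### 4.4 An Illustrating Example

Let $\nu$ put mass $1/2$ on each of $0$ and $e_1$. Let $\mu$ put masses $1/2-t$ and $1/2+t$ on these points, where $0<t\le1/2$. Ordinary transport moves mass $t$ over a unit distance, so $W_2(\mu,\nu)=\sqrt t$.

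Weak transport charges only for the displacement of the conditional mean. Under the same coupling, that displacement is $t/(1/2+t)$ at $e_1$ and zero at the origin. Together with (2), this gives $t\le D_2(\mu,\nu)\le\sqrt2\,t$. A sampling error $t\asymp n^{-1/2}$ thus costs $n^{-1/4}$ in $W_2$ and $n^{-1/2}$ in $D_2$.

Examples of this kind show that the exponent in Theorem 1 is exact.

**Proposition 3 (Sharpness of the empirical rate).** For every $n$, some $\mu$ on the unit ball satisfies $\mathbb E\,D_p(\mu,\mu_n)\ge c\,n^{-1/\max\{2,p,d/2\}}$.

## 5. Minimax Lower Bounds

Proposition 3 concerns only the empirical measure. Testing is often polynomially easier than estimation, so another test might do much better. The next theorem rules this out.

**Theorem 2 (Estimation and testing, lower bound).** Let

$$
\varepsilon_n=c\max\{(n\log n)^{-2/d},\ n^{-1/2},\ n^{-1/p}\}.
$$

Over pairs satisfying Assumption 1, every test $\psi$ obeys

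$$
\sup_{H_0}\mathbb P(\psi=1)+\sup_{H_1(\varepsilon_n)}\mathbb P(\psi=0)\ge\tfrac12 .
$$

Every estimator $\widehat D$ obeys $\sup_{\mu,\nu}\mathbb E|\widehat D-D_p(\mu,\nu)|\ge\varepsilon_n/8$.

Corollary 1 and Theorem 2 agree up to logarithms for all $d$ and $p$. They agree up to constants when $p>s$, and when $d\le3$ and $p<2$. For $d\ge5$ and $p<d/2$, the sample complexity of testing lies between $c\,\varepsilon^{-d/2}/\log(1/\varepsilon)$ and $C\varepsilon^{-d/2}$ for small $\varepsilon$.

## 6. Application to Wasserstein Projections

Empirical measures usually violate the convex order even when their populations satisfy it. Alfonsi et al. (2020) restore it by replacing $\mu_n$ with $\Pi(\mu_n,\nu_n)$.

In $W_2$, the projection is nonexpansive in $\mu$ and $1/2$-Hölder in $\nu$ (Alfonsi and Jourdain 2025; see also Kim et al. 2025). For general pairs and $d\ge5$, this yields the rate $n^{-1/(2d)}$. Measuring the change in $\nu$ by weak transport doubles the exponent.

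**Theorem 3 (Projection, minimax rate).** Let $d\ge5$ and suppose Assumption 1 holds. With $n$ samples from $\mu$ and $m\ge2$ samples from $\nu$,

$$
\mathbb E\,W_2\big(\Pi(\mu_n,\nu_m),\Pi(\mu,\nu)\big)\le C\Big(\underbrace{n^{-1/d}}_{\text{Sampling }\mu}+\underbrace{D_2(\mu,\nu)^{1/2}m^{-1/d}+m^{-2/d}}_{\text{Sampling }\nu}\Big).
$$

Every estimator of $\Pi(\mu,\nu)$ has worst-case expected $W_2$ error at least $cn^{-1/d}$, even if $\nu$ is known.

With $m=n$, the empirical projection is therefore minimax optimal up to a constant. If $\mu\preceq\nu$, the middle term vanishes, and $m\asymp\sqrt n$ samples from $\nu$ already give the optimal rate.

## 7. Conclusion

We have shown that estimating the weak transport distance and testing the convex order share the minimax exponent $1/\max\{2,p,d/2\}$, and that the plug-in procedures attain it. For $d\ge5$, we have also found the exact minimax rate for estimating the quadratic projection.

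We do not determine all logarithmic factors. For $d\ge5$ and $p<d/2$, our bounds for testing and for estimating $D_p$ differ by $(\log n)^{2/d}$. Logarithmic gaps also remain when $p=s$, and when $d=4$ and $p<2$.

## References

Alfonsi A, Corbetta J, Jourdain B (2020) Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Alfonsi A, Jourdain B (2025) Wasserstein projections in the convex order: Regularity and characterization in the quadratic Gaussian case. Preprint.

Blackwell D (1953) Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Bronshtein EM (1976) ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Cazelles E, Tobar F, Fontbona J (2021) A novel notion of barycenter for probability distributions based on optimal weak mass transport. *NeurIPS*.

Chizat L, Roussillon P, Léger F, Vialard FX, Peyré G (2020) Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*.

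Domingo-Enrich C, Schiff Y, Mroueh Y (2023) Learning with stochastic orders. *ICLR*.

Fournier N, Guillin A (2015) On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Gozlan N, Juillet N (2020) On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.* 120.

Gozlan N, Roberto C, Samson PM, Tetali P (2017) Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273.

Kato K, Wang B (2026) Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Kim J, Kim YH, Natale A (2025) Stability of Wasserstein projections in convex order via metric extrapolation. Preprint.

Kim J, Kim YH, Ruan Y, Warren A (2024) Statistical inference of convex order by Wasserstein projection. arXiv:2406.02840.

Korotin A, Selikhanovych D, Burnaev E (2023) Neural optimal transport. *ICLR*.

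Lee J, Raginsky M (2018) Minimax statistical learning with Wasserstein distances. *NeurIPS*.

Li Z, Mao X, Xu Y, Zhan R (2026) Statistical properties of robust learning under distributional shifts. arXiv:2608.13133.

Manole T, Niles-Weed J (2024) Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34.

Niles-Weed J, Berthet Q (2022) Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

Niles-Weed J, Rigollet P (2022) Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.

Peyre R (2018) Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.

Singh S, Póczos B (2018) Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

Strassen V (1965) The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

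Valiant G, Valiant P (2011) Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Wiesel J, Zhang E (2023) An optimal transport-based characterization of convex order. *Dependence Modeling* 11.

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 1

Glue couplings $(X,Y)$ and $(Y,Z)$ so that $X$ and $Z$ are independent given $Y$. Then

$$
X-\mathbb E[Z\mid X]=\big(X-\mathbb E[Y\mid X]\big)+\mathbb E\big[\,Y-\mathbb E[Z\mid Y]\ \big|\ X\big].
$$

Conditional expectation contracts $L^p$, so the triangle inequality follows. The same contraction, applied to $X-Y$, gives $D_p\le W_p$. Two applications of the triangle inequality in each direction give (1).

For (2), take any coupling of $\mu$ and $\nu$. Jensen's inequality gives

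$$
\mu f-\nu f\le\mathbb E\big[f(X)-f(\mathbb E[Y\mid X])\big]\le\mathbb E\,|X-\mathbb E[Y\mid X]|.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

*Lower bound.* Let $g$ be feasible for $S_p$, so that $\mu(|\nabla g|^q)\le2$. For any coupling, the Jensen, subgradient and Hölder inequalities give

$$
\mu g-\nu g\le\mathbb E\big[|\nabla g|(X)\,|X-\mathbb E[Y\mid X]|\big]\le2^{1/q}\,\|X-\mathbb E[Y\mid X]\|_{L^p}.
$$

*Upper bound.* Fix $f\in\mathcal F$ and define

$$
g(x)=\min_y\{f(y)+2|x-y|^p\}.
$$

Then $g\in\mathcal F$. For a given $x$, let $y$ be the minimizer and put $\ell=|x-y|$. Let $v$ be the gradient of $z\mapsto2|z|^p$ at $z=x-y$. Then $|v|=2p\ell^{p-1}$ and $\langle v,x-y\rangle=2p\ell^p$.

By optimality, $v$ is a subgradient of $f$ at $y$. Hence, for all $x'$ and $y'$,

$$
f(y')\ge f(y)+\langle v,y'-y\rangle,\qquad 2|x'-y'|^p\ge2\ell^p+\langle v,(x'-y')-(x-y)\rangle .
$$

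Adding these inequalities and minimizing over $y'$ shows that $v$ is a subgradient of $g$ at $x$. Therefore

$$
\ell^p\ge(2p)^{-q}\,|\nabla g|(x)^q .
$$

The function $g$ lies between $Qf$ and $f$, with a margin on each side:

$$
Qf(x)\le f(y)+\ell^p=g(x)-\ell^p,\qquad f(x)\ge f(y)+2p\ell^p=g(x)+2(p-1)\ell^p .
$$

Integrate the first inequality against $\mu$ and the second against $\nu$. For some $a>0$ depending only on $p$,

$$
\mu(Qf)-\nu f\le\mu g-\nu g-a\,\rho(|\nabla g|^q).
$$

Put $t=\rho(|\nabla g|^q)^{1/q}$. If $t>0$, scaling gives $\mu g-\nu g\le tS_p$. If $t=0$, then $g$ equals its minimum $\rho$-almost everywhere, and the same inequality holds. Fact 2 now yields

$$
D_p^p\le\sup_{t\ge0}\{tS_p-at^q\}=C_p^p\,S_p^p.\qquad\blacksquare
$$

### A.3 Proof of Theorem 1

For the first three steps, fix points $x_1,x_1',\dots,x_n,x_n'$ in the unit ball. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Exchange $x_i$ and $x_i'$ whenever $\sigma_i=-1$, and let $\alpha_\sigma$ and $\beta_\sigma$ be the empirical measures of the two resulting lists. Their average $\rho$ does not depend on $\sigma$. With $v(\varphi)=(\varphi(x_i)-\varphi(x_i'))_{i\le n}$, we have

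$$
n(\alpha_\sigma\varphi-\beta_\sigma\varphi)=\langle\sigma,v(\varphi)\rangle .
$$

We will prove that

$$
\|D_p(\alpha_\sigma,\beta_\sigma)\|_{L^u}\le C\sqrt u\,r_n. \tag{3}
$$

It suffices to treat $p>1$. The case $p=1$ follows from the case $p=3/2$ with moment order $2u$, because $D_1\le D_{3/2}$ and the two rates coincide.

**Step 1: sparse differences of convex functions.** Let $\mathcal C$ be the class of convex 1-Lipschitz functions, and set

$$
V=\{v(2f_1-f_2):f_1,f_2\in\mathcal C\}\subset[-6,6]^n .
$$

Let $V_m$ consist of the vectors in $V$ with at most $m$ nonzero entries. Put $Z_m=\sup_{v\in V_m}\langle\sigma,v\rangle$, which is nonnegative because $0\in V_m$. We claim that

$$
\|Z_m\|_{L^u}\le C\sqrt u\;m^{1-1/s}(\log 2m)^\kappa. \tag{4}
$$

Let $t_j=6\cdot2^{-j}$. Additive constants do not affect $v(\cdot)$. By Fact 3, $V$ therefore has a $(t_j/2)$-cover in $\ell_\infty$ of size at most $\exp(C2^{jd/2})$. Picking a point of $V_m$ from each covering ball that meets $V_m$ gives a $t_j$-net contained in $V_m$. For $j=0$ we use the net $\{0\}$. Let $\pi_jv$ be a nearest point to $v$ in the $j$th net.

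Each increment $\pi_jv-\pi_{j-1}v$ has at most $2m$ nonzero entries, so its Euclidean norm is at most $3t_j\sqrt{2m}$. There are at most $\exp(C2^{jd/2})$ such increments. The sub-Gaussian maximal inequality gives

$$
\Big\|\sup_{v\in V_m}|\langle\sigma,\pi_jv-\pi_{j-1}v\rangle|\Big\|_{L^u}\le C\sqrt m\,2^{-j}\big(\sqrt u+2^{jd/4}\big).
$$

The remainder $v-\pi_Jv$ also has at most $2m$ nonzero entries, so $|\langle\sigma,v-\pi_Jv\rangle|\le2mt_J$. Summing, we obtain

$$
\|Z_m\|_{L^u}\le C\sqrt u\,\Big(m2^{-J}+\sqrt m\sum_{j=1}^J2^{j(d/4-1)}\Big).
$$

Take $J=\lceil s^{-1}\log_2m\rceil$. The sum is bounded if $d<4$, equals $J$ if $d=4$, and is at most $Cm^{1/2-2/d}$ if $d>4$. This proves (4).

**Step 2: decomposition by slope.** Let $g\in\mathcal F$ satisfy $\rho(|\nabla g|^q)\le1$. For $k>0$, define the Lipschitz envelope

$$
g_k(x)=\inf_y\{g(y)+k|x-y|\}.
$$

It is convex and $k$-Lipschitz. By the subgradient inequality, $g_k(x)=g(x)$ whenever $|\nabla g|(x)\le k$. Since $g$ is Lipschitz, we obtain a finite sum

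$$
g=g_1+\sum_{j\ge0}2^j\varphi_j,\qquad \varphi_j=2^{-j}\big(g_{2^{j+1}}-g_{2^j}\big).
$$

Both $g_1$ and each $\varphi_j$ have the form $2f_1-f_2$ with $f_1,f_2\in\mathcal C$.

Let $G_i=\max\{|\nabla g|(x_i),|\nabla g|(x_i')\}$ and $m_j=\#\{i:G_i>2^j\}$. The layer $\varphi_j$ vanishes wherever $|\nabla g|\le2^j$, so $v(\varphi_j)\in V_{m_j}$. The slope budget gives

$$
\sum_{j\ge0}2^{jq}m_j=\sum_{i\le n}\ \sum_{j\ge0:\,2^j<G_i}2^{jq}\le2\sum_{i\le n}G_i^q\le4n. \tag{5}
$$

**Step 3: summing the layers.** Put $L=\lceil\log_2n\rceil$, so that $V_{2^L}=V$. For $0\le\ell\le L$, let $w_\ell$ be the sum of $2^j$ over all $j$ with $2^{\ell-1}<m_j\le2^\ell$. If $j$ is the largest such index, then $w_\ell\le2^{j+1}$ and $2^\ell<2m_j$. By (5),

$$
\sum_{\ell=0}^L2^\ell w_\ell^q\le Cn .
$$

Add 1 to $w_L$ to account for $g_1$. Since $2^L<2n$, this bound still holds with a larger constant. Layers with $m_j=0$ contribute nothing, so Hölder's inequality gives

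$$
\langle\sigma,v(g)\rangle\le\sum_{\ell=0}^Lw_\ell Z_{2^\ell}\le(Cn)^{1/q}\Big(\sum_{\ell=0}^L2^{-\ell(p-1)}Z_{2^\ell}^p\Big)^{1/p}.
$$

The right side does not depend on $g$. By Proposition 2,

$$
D_p(\alpha_\sigma,\beta_\sigma)^p\le\frac Cn\sum_{\ell=0}^L2^{-\ell(p-1)}Z_{2^\ell}^p .
$$

Apply Minkowski's inequality in $L^{u/p}$ and then (4):

$$
\|D_p(\alpha_\sigma,\beta_\sigma)\|_{L^u}^p\le\frac{Cu^{p/2}}n\sum_{\ell=0}^L2^{\ell(1-p/s)}(\ell+1)^{p\kappa}.
$$

The sum is at most $Cn^{1-p/s}(\log n)^{p\kappa}$ if $p<s$, at most $C(\log n)^{p\kappa+1}$ if $p=s$, and bounded if $p>s$. This proves (3).

**Step 4: symmetrization.** Let $X_1',\dots,X_n'$ be an independent sample from $\mu$, with empirical measure $\mu_n'$. Write $\mathbb E'$ for expectation over this sample. Fact 2 gives

$$
D_p(\mu_n,\mu)^p=\sup_{f\in\mathcal F}\mathbb E'\big[\mu_n(Qf)-\mu_n'f\big]\le\mathbb E'D_p(\mu_n,\mu_n')^p .
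$$

In the same way, $D_p(\mu,\mu_n)^p\le\mathbb E'D_p(\mu_n',\mu_n)^p$. Since $u\ge p$, Jensen's inequality yields

$$
\|\overline D_p(\mu_n,\mu)\|_{L^u}\le2\,\|D_p(\mu_n,\mu_n')\|_{L^u}.
$$

Exchanging each pair $(X_i,X_i')$ at random preserves the law of $(\mu_n,\mu_n')$. Condition on the $2n$ points, let $R$ be their largest norm, and apply (3) after rescaling by $R$. This gives

$$
\|D_p(\mu_n,\mu_n')\|_{L^u}\le C\sqrt u\,r_n\|R\|_{L^u}.
$$

Finally, $\|R\|_{L^u}\le2\|\max_{i\le n}|X_i|\|_{L^u}$. $\blacksquare$

### A.4 Proof of Corollary 1

Let $E$ be the absolute estimation error. By (1) and Theorem 1, $\|E\|_{L^u}\le C\sqrt u\,r_n$ for all $u\ge p$. Taking $u=p$ bounds the mean. Taking $u=p+\log(1/\delta)$, Markov's inequality gives

$$
\mathbb P\big(E>eC\sqrt u\,r_n\big)\le e^{-u}\le\delta .
$$

On the event $E\le t_\delta$, the test is correct under both hypotheses. $\blacksquare$

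### A.5 Proof of Proposition 3

We begin with a construction that is also used for Theorem 2. Given an integer $N$, put $h=\frac12N^{-1/d}$. By a volume comparison, the ball of radius $1/2$ contains points $z_1,\dots,z_N$ at pairwise distances at least $h$. Define

$$
z_i^\pm=z_i\pm\tfrac h4e_1,\qquad A_i=\delta_{z_i},\qquad B_i=\tfrac12\big(\delta_{z_i^+}+\delta_{z_i^-}\big).
$$

These $3N$ atoms are distinct and lie in the unit ball, and $A_i\preceq B_i$.

**Lemma 2.** For each $I\subset\{1,\dots,N\}$ there is a convex 1-Lipschitz function $f_I$ such that, whenever $|x-z_i|\le h/4$,

$$
f_I(x)=\langle z_i,x\rangle-\tfrac12|z_i|^2+\tfrac h4\,\mathbf 1\{i\in I\}\,|x-z_i|. \tag{6}
$$

In particular, $B_if_I-A_if_I=\frac{h^2}{16}\mathbf 1\{i\in I\}$.

*Proof.* Let $f_I$ be the maximum over $i$ of the right side of (6). Each term is convex and has Lipschitz constant at most $1/2+h/4\le1$.

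Suppose $|x-z_i|\le h/4$. We use the identity $\langle z,x\rangle-\frac12|z|^2=\frac12|x|^2-\frac12|x-z|^2$. The $i$th term is at least $\frac12|x|^2-h^2/32$. For $j\ne i$, we have $t=|x-z_j|\ge3h/4$, so the $j$th term is at most

$$
\tfrac12|x|^2-t\big(\tfrac t2-\tfrac h4\big)\le\tfrac12|x|^2-\tfrac{3h^2}{32}.
$$

Thus the $i$th term attains the maximum. $\square$

We now treat the three rates in turn.

*The rate $n^{-2/d}$.* Take $N=n$ and $\mu=\frac1{2n}\sum_i(A_i+B_i)$. Let $I$ be the set of indices $i$ for which neither $z_i^+$ nor $z_i^-$ is sampled. Then $\mathbb E|I|=n(1-\frac1{2n})^n\ge n/2$. By (6),

$$
(\mu-\mu_n)f_I=(\mu-\mu_n)f_\emptyset+\frac{h^2}{16}\cdot\frac{|I|}{2n}.
$$

The first term has mean zero, so (2) gives $\mathbb E\,D_p(\mu,\mu_n)\ge h^2/64$.

*The rate $n^{-1/2}$.* Let $\mu$ be uniform on $\{0,e_1\}$. By (2) with linear functions, $D_p(\mu,\mu_n)$ is at least the distance between the two means. Its expectation is at least $cn^{-1/2}$.

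*The rate $n^{-1/p}$.* Let $\mu=(1-t)\delta_0+t\delta_{e_1}$ with $t=1/(2n)$. With probability at least $1/2$, we have $\mu_n=\delta_0$. In that case $D_p(\mu,\mu_n)=t^{1/p}$. $\blacksquare$

### A.6 Proof of Theorem 2

The estimation bound follows from the testing bound. Indeed, consider the test that rejects when $\widehat D\ge\varepsilon_n/2$. One of its two worst-case error probabilities is at least $1/4$, and every error forces $|\widehat D-D_p|\ge\varepsilon_n/2$. It therefore suffices to prove the testing bound for each term in $\varepsilon_n$.

**The terms $n^{-1/2}$ and $n^{-1/p}$.** In each case we compare a pair $(\mu,\nu)$ with the null pair $(\nu,\nu)$.

For the first term, use the pair of Section 4.4 with $t=1/(4\sqrt n)$. Then $D_p(\mu,\nu)\ge t$ and $\mathrm{KL}(\mu\|\nu)\le4t^2$. By Pinsker's inequality, the two sample laws are within total variation $1/2$.

For the second term, take $\nu=\delta_0$ and $\mu=(1-t)\delta_0+t\delta_{e_1}$ with $t=1/(2n)$. Then $D_p(\mu,\nu)=t^{1/p}$, and the total variation between the sample laws is at most $nt=1/2$.

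**The term $(n\log n)^{-2/d}$.** We may assume that $n$ is large, since the previous cases cover bounded $n$ after decreasing $c$. We first construct two priors.

**Lemma 3.** There is an absolute constant $K$ with the following property. For every integer $L\ge2$, there are random variables $U_0\in[1,L^2]$ and $U_1\in[0,L^2]$ whose first $L$ moments agree, and for which

$$
\mathbb P(U_1=0)\ge1/K,\qquad\mathbb E(1+U_1)\le K .
$$

*Proof.* Let $\mathcal T=\{0,2,3\}\cup\{j^2:1\le j\le L\}$. Consider the divided-difference weights

$$
\omega(t)=\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')^{-1},\qquad a(t)=\omega(t)/\omega(0).
$$

Since $|\mathcal T|=L+3$, we have $\sum_ta(t)t^m=0$ for $0\le m\le L+1$. Direct computation gives $|\omega(0)|^{-1}=6(L!)^2$ and

$$
|\omega(j^2)|^{-1}=\tfrac12\,|j^2-2|\,|j^2-3|\,(L-j)!\,(L+j)! .
$$

Using $(L-j)!\,(L+j)!\ge(L!)^2$, we get

$$
|a(j^2)|\le\frac{12}{|j^2-2|\,|j^2-3|}.
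$$

For $t\in\{2,3\}$, we have $|a(t)|=\frac6t\prod_{j\le L}|1-t/j^2|^{-1}$. This is bounded uniformly in $L$, because the infinite product converges to a finite nonzero limit. Hence $\sum_t(1+t)|a(t)|\le K$ for an absolute constant $K$.

The positive and negative parts of $a$ have the same total mass. This mass lies in $[1,K]$, because $a(0)=1$. Normalize the positive part to obtain the law of $U_1$, and the negative part to obtain the law of $U_0$. $\square$

*The hard pairs.* Put $L=\lceil2\log_2n\rceil$ and $N=44nL$, and take $h,A_i,B_i$ from Appendix A.5. For $b\in[0,\infty)^N$, let $M_b=\sum_i(1+b_i)$ and

$$
\mu_b=\frac1{M_b}\sum_i(B_i+b_iA_i),\qquad\nu_b=\frac1{M_b}\sum_i(A_i+b_iB_i).
$$

Then

$$
\nu_b-\mu_b=\frac1{M_b}\sum_i(b_i-1)(B_i-A_i). \tag{7}
$$

Under prior $\theta\in\{0,1\}$, the $b_i$ are independent copies of $U_\theta$.

Under prior 0, every $b_i$ is at least 1, so (7) gives $\mu_b\preceq\nu_b$.

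Under prior 1, let $I=\{i:b_i=0\}$. Lemma 2, (2) and (7) give

$$
D_p(\mu_b,\nu_b)\ge\frac{h^2|I|}{16M_b}.
$$

By Chebyshev's inequality, $|I|\ge N/(2K)$ with probability $1-o(1)$. By Markov's inequality, $M_b\le10KN$ with probability at least $0.9$. Thus, with probability at least $0.9-o(1)$,

$$
D_p(\mu_b,\nu_b)\ge\frac{h^2}{320K^2}\ge c\,(n\log n)^{-2/d}. \tag{8}
$$

*Indistinguishability.* Let $\lambda=2n/N$. Given $b$, observe independent Poisson processes with intensities $\lambda M_b\mu_b$ and $\lambda M_b\nu_b$.

Only three counts depend on $b_i$: that of the first process at $z_i$, and those of the second process at $z_i^+$ and $z_i^-$. Their sum $T_i$ is Poisson with mean $2\lambda b_i$. Given $(T_i)_{i\le N}$, the law of the observation does not depend on $b$. Under either prior, the $T_i$ are i.i.d.

Put $\Lambda_\theta=2\lambda U_\theta$, which lies in $[0,L/11]$. Expand $e^{-\Lambda}\Lambda^j/j!$ as a power series in $\Lambda$. The terms of degree at most $L$ cancel between the two priors, so

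$$
\sum_{j\ge0}\big|\mathbb P_0(T_i=j)-\mathbb P_1(T_i=j)\big|
\le\sum_{m>L}\frac{2^m}{m!}\big|\mathbb E\Lambda_0^m-\mathbb E\Lambda_1^m\big|
\le\sum_{m>L}\Big(\frac{2eL}{11m}\Big)^m\le2^{-L}.
$$

The two laws of the full observation are therefore within total variation $N2^{-L}\le44L/n=o(1)$.

*Conclusion.* Each process has mean size $\lambda M_b\ge2n$. Uniformly in $b$, both contain at least $n$ points with probability $1-o(1)$. On this event, choose $n$ points from each process at random without replacement. Given $b$, these are independent i.i.d. samples from $\mu_b$ and $\nu_b$. Apply $\psi$ to them, and accept if there are too few points.

Let $\alpha$ and $\beta$ be the worst-case error probabilities of $\psi$ under $H_0$ and at the separation in (8). The resulting procedure rejects under prior 0 with probability at most $\alpha$. It accepts under prior 1 with probability at most $\beta+0.1+o(1)$. By the total variation bound, these two probabilities sum to at least $1-o(1)$. Hence $\alpha+\beta\ge0.9-o(1)$, which exceeds $1/2$ for large $n$. $\blacksquare$

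### A.7 Proof of Theorem 3

*Upper bound.* Let $\mu,\mu',\nu,\nu'$ be supported on the unit ball, and put $\Delta=\overline D_2(\nu,\nu')$. We show that

$$
W_2\big(\Pi(\mu,\nu),\Pi(\mu',\nu')\big)\le W_2(\mu,\mu')+\sqrt{\Delta\,\big(2D_2(\mu,\nu)+\Delta\big)}. \tag{9}
$$

Let $(X,X')$ be an optimal $W_2$ coupling of $\mu$ and $\mu'$. We work in the Hilbert space of square-integrable random vectors on its probability space. The set

$$
\mathcal K_\nu=\{Z:\operatorname{law}(Z)\preceq\nu\}
$$

is nonempty. It is closed and convex, since it is defined by the inequalities $\mathbb Ef(Z)\le\nu f$ for convex Lipschitz $f$.

For every $Z$ in this space,

$$
\operatorname{dist}(Z,\mathcal K_\nu)=D_2(\operatorname{law}(Z),\nu).
$$

The inequality "$\ge$" follows from Fact 1. For "$\le$", take any coupling of $\operatorname{law}(Z)$ and $\nu$, and let $T$ be its conditional mean map. Jensen's inequality shows that $T(Z)\in\mathcal K_\nu$.

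It follows that the Hilbert projection $P_\nu Z$ onto $\mathcal K_\nu$ has law $\Pi(\operatorname{law}(Z),\nu)$. By Lemma 1, it also follows that every point of $\mathcal K_\nu$ is within $\Delta$ of $\mathcal K_{\nu'}$, and conversely.

Put $Z=P_\nu X$ and $Z'=P_{\nu'}X$. The projection inequality $\langle X-Z,P_\nu Z'-Z\rangle\le0$ and its counterpart for $\nu'$ give

$$
\langle X-Z,Z'-Z\rangle\le\Delta\|X-Z\|,\qquad\langle X-Z',Z-Z'\rangle\le\Delta\|X-Z'\| .
$$

Adding them, we obtain

$$
\|Z-Z'\|^2\le\Delta\big(D_2(\mu,\nu)+D_2(\mu,\nu')\big)\le\Delta\big(2D_2(\mu,\nu)+\Delta\big).
$$

Hilbert projections are nonexpansive, so $\|Z'-P_{\nu'}X'\|\le W_2(\mu,\mu')$. This proves (9).

Now take $\mu'=\mu_n$ and $\nu'=\nu_m$. Since $d\geq 5$, Fact 4(a) gives $\mathbb EW_2(\mu,\mu_n)\le Cn^{-1/d}$, and Theorem 1 gives $\mathbb E\Delta\le Cm^{-2/d}$. The square root in (9) is at most $\sqrt{2D_2(\mu,\nu)\Delta}+\Delta$. Jensen's inequality completes the upper bound.

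*Lower bound.* Let $\nu$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. For a distribution $\eta$ on $[0,1/d]^d$, let $\mu$ be the law of $\sigma X$, where $X\sim\eta$ and $\sigma$ is an independent uniform sign.

Send a point $x$ to $\pm e_j$ with probability $\frac1{2d}\pm\frac{x_j}2$. This kernel has mean $x$, and it maps the centered distribution $\mu$ to $\nu$. Thus $\mu\preceq\nu$ and $\Pi(\mu,\nu)=\mu$.

Samples from $\eta$ can be turned into samples from $\mu$. The coordinatewise absolute value is 1-Lipschitz and maps $\mu$ back to $\eta$. Any estimator of $\Pi(\mu,\nu)$ therefore gives an estimator of $\eta$ with no larger $W_2$ error. Since $W_2\ge W_1$, Fact 4(b), rescaled to $[0,1/d]^d$, completes the proof. $\blacksquare$
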